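\documentclass[12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\renewcommand{\hat}{\widehat}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\bg}{\bar{\gamma}}

\begin{document}

\title[Optimal investment with a noisy signal: a direct proof]{Optimal investment with a noisy price signal: a proof by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short direct proof of the theorem of Bank and Dolinsky on exponential utility maximization in a Bachelier model with linear temporary price impact, where one of two driving Brownian motions is observed in advance. A single pathwise identity for terminal wealth yields the optimal strategy, its uniqueness and the value. The argument treats all deterministic, nondecreasing, right-continuous signal horizons at once, with no duality theorem, variational problem or dynamic programming. It also corrects a misprint in the averaging weights of the original statement.
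\end{abstract}

\maketitle

\begin{description}
\item[Mathematical Subject Classification (2020)] 91G10, 91B16, 93E20
\item[Keywords] exponential utility maximization, noisy price signals, temporary price impact, completion of squares
\end{description}

\section{Introduction}\label{sec:1}

Advance knowledge of the driving noise makes a control problem hard in two ways. The state has to include the whole stretch of the path that is already known, and the noise is no longer a semimartingale for the controller. Explicit solutions are therefore rare. One was found by Bank, Dolinsky and R\'asonyi \cite{BDR} for an investor with exponential utility who sees Bachelier prices a fixed time ahead and pays quadratic trading costs as in \cite{AC}. Bank and Dolinsky \cite{BD} extended it to a signal that reveals only one of two sources of price risk, over a horizon $\tau(t)$ that varies with time. The present paper gives a simpler proof of their theorem in its full generality.

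The proof in \cite{BD} rests on the duality theorem of \cite{BDR}. It approximates $\tau$ by smooth increasing functions, conditions on the initial signal, and splits the dual problem into three variational problems. The dual optimizer is then obtained from a Volterra equation, and a dynamic programming argument carries the feedback formula from time zero to later times. Dolinsky \cite{D} follows a similar route for Ornstein--Uhlenbeck prices without a signal. On the primal side, Bank and Bielert \cite{BB} use rough paths and functional It\^o calculus to develop a Hamilton--Jacobi--Bellman theory for anticipative control, and they revisit the noiseless investment problem with it. Their general results concern continuous horizons and noise that is anticipated in all components. For a risk-neutral investor who must liquidate, Dolinsky and Greenstein \cite{DG} give an elementary solution for general information flows.

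Our method is to treat the present time $t$ and the signal horizon $u$ as independent variables. Let $Y(t,u)$ be the amount by which a trading rate deviates from the claimed feedback rule when the horizon is $u$. We observe that the It\^o differential of $Y^2$ in $u$ is an exact derivative in $t$. Integrating it over the region $t\le u\le\tau(t)$ completes the square in the terminal wealth. The horizon enters only as the boundary of this region, so its jumps and flat stretches need no separate treatment. For the candidate strategy the square vanishes, and what remains is a constant and the exponent of a Girsanov density. The constant gives the value, and Jensen's inequality gives optimality and uniqueness.

Several ingredients are known. Exponential-quadratic control goes back to Jacobson \cite{J}, and solving such problems by completing a square up to a stochastic exponential is an established technique; see, for instance, Duncan \cite{Du}. The change of measure that removes the drift is taken from \cite{BDR,BD}. Our last step is the easy, sufficient half of the first-order condition for trading with price impact, for which see \cite{GR} and \cite[Proposition~3.1]{BDR}; we prove it in a few lines. What this paper adds is the two-parameter computation of Lemma~\ref{lem:fields} and the resulting identity of Lemma~\ref{lem:square}.

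Section~\ref{sec:2} recalls the model. Section~\ref{sec:3} states the theorem and explains the misprint that has to be corrected in its original formulation. Section~\ref{sec:4} contains the proof.

\section{Problem formulation}\label{sec:2}

We use the model and notation of \cite{BD}. Let $W$ and $W'$ be independent Brownian motions on a complete probability space $(\Omega,\cF,\P)$, and let $T>0$. The stock price is
\begin{equation}
S_t=S_0+\mu t+\sigma(\gamma W'_t+\bg W_t),\qquad t\in[0,T],
\end{equation}
with constants $S_0,\mu\in\RR$, $\sigma>0$, $\gamma\in[-1,1]$ and $\bg:=\sqrt{1-\gamma^2}$. The signal horizon is a deterministic, nondecreasing, right-continuous function $\tau:[0,T]\to[0,T]$ with $\tau(t)\ge t$. Writing $(\cF^S_t)$ and $(\cF'_t)$ for the augmented filtrations of $S$ and $W'$, the investor's information at time $t$ is
\[
\cG_t:=\cF^S_t\vee\cF'_{\tau(t)}.
\]
Put $\tau^{-1}(u):=\inf\{t:\tau(t)>u\}$ for $u\in[0,T)$ and $\tau^{-1}(T):=T$. Then $\tau^{-1}$ is nondecreasing and right-continuous, $\tau^{-1}(u)\le u$, and
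\begin{equation}\label{eq:inverse}
\tau(t)\le u\ \text{ for }t<\tau^{-1}(u),\qquad \tau(t)>u\ \text{ for }t>\tau^{-1}(u).
\end{equation}

The set $\cA$ of admissible trading rates consists of all $\cG$-optional processes $\phi$ with $\int_0^T\phi_t^2\,dt<\infty$ almost surely. Starting from $\Phi_0\in\RR$, the rate $\phi$ produces the position $\Phi_t=\Phi_0+\int_0^t\phi_r\,dr$. Trades are executed at the price $S_t+\frac\Lambda2\phi_t$, where $\Lambda>0$, so the terminal wealth is
\begin{equation}\label{eq:wealth}
V_T^{\phi,\Phi_0}=\Phi_0(S_T-S_0)+\int_0^T\Big(\phi_t(S_T-S_t)-\frac\Lambda2\phi_t^2\Big)dt.
\end{equation}
For a risk aversion $\alpha>0$, the problem is to
\begin{equation}\label{eq:problem}
\text{maximize }\ \E\big[-\exp\big(-\alpha V_T^{\phi,\Phi_0}\big)\big]\ \text{ over }\phi\in\cA.
\end{equation}

\section{Main result and its discussion}\label{sec:3}

Let $\rho:=\alpha\sigma^2/\Lambda$ and
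\[
c(h):=\cosh(\bg h),\qquad s(h):=\int_0^hc(r)\,dr.
\]
Thus $s(h)=\sinh(\bg h)/\bg$ if $\bg>0$, and $s(h)=h$ if $\bg=0$. The following is \cite[Theorem~3.1]{BD}, with the correction described in Remark~\ref{rem:misprint}.

\begin{Theorem}[Bank and Dolinsky]\label{thm:1}
In the setting of Section~\ref{sec:2}, define for $t\in[0,T]$ and $0\le h\le\tau(t)-t$
\begin{align*}
\hat S_{t,h}&:=\E[S_{t+h}\,|\,\cG_t]-\mu\bg^2h=S_t+\mu\gamma^2h+\sigma\gamma(W'_{t+h}-W'_t),\\
\Upsilon_t(h)&:=c(\sqrt\rho\,h)+\tanh\big(\sqrt\rho\,(T-\tau(t))\big)\,s(\sqrt\rho\,h),
\end{align*}
and form the weighted average
\begin{equation}\label{eq:Sbar}
\bar S_t:=\frac{1}{\Upsilon_t(\tau(t)-t)}\bigg(\int_0^{\tau(t)-t}\!\hat S_{t,h}\,\Upsilon_t'(\tau(t)-t-h)\,dh+\Upsilon_t(0)\,\hat S_{t,\tau(t)-t}\bigg).
\end{equation}
Problem \eqref{eq:problem} has a solution $\hat\phi$, unique up to $dt\otimes\P$-null sets. With $\hat\Phi_t=\Phi_0+\int_0^t\hat\phi_r\,dr$, it is determined by the feedback rule
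\begin{equation}\label{eq:feedback}
\hat\phi_t=\frac1\Lambda(\bar S_t-S_t)+\frac{\Upsilon_t'(\tau(t)-t)}{\Upsilon_t(\tau(t)-t)}\Big(\frac{\mu}{\alpha\sigma^2}-\hat\Phi_t\Big).
\end{equation}
The maximal expected utility is $-e^{\kappa}$, where
\begin{equation}\label{eq:value}
\begin{split}
\kappa:={}&\frac{\alpha\Lambda\sqrt\rho}{2\coth(\sqrt\rho\,T)}\Big(\Phi_0-\frac{\mu}{\alpha\sigma^2}\Big)^2-\frac{\mu^2T}{2\sigma^2}\\
&-\frac12\int_0^T\frac{\gamma^2\sqrt\rho}{\bg\coth\big(\bg\sqrt\rho\,(u-\tau^{-1}(u))\big)+\tanh\big(\sqrt\rho\,(T-u)\big)}\,du.
\end{split}
\end{equation}
Here $\bg\coth(\bg h)$ stands for $c(h)/s(h)\in(0,\infty]$, also when $\bg=0$ or $h=0$.
\end{Theorem}

Our $\Upsilon$ is that of \cite{BD} divided by $\bg$. This leaves all ratios unchanged and keeps them meaningful for $\gamma=\pm1$.

\begin{Remark}\label{rem:misprint}
The statement in the arXiv version of \cite{BD} has $\Upsilon_t'(h)$ where \eqref{eq:Sbar} has $\Upsilon_t'(\tau(t)-t-h)$. This is a misprint: the computation in the proof of \cite[Lemma~4.5]{BD} also produces a kernel with the reflected argument. The value \eqref{eq:value} is unaffected. For $\gamma=\pm1$ the strategy is unaffected too, because $\Upsilon'_t$ is then constant.

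In general the reflection is necessary. If $\tau\equiv T$ and $0<|\gamma|<1$, the two versions give continuous strategies whose initial rates differ by
\[
\frac{1}{\Lambda\Upsilon_0(T)}\int_0^T\hat S_{0,h}\big(\Upsilon_0'(T-h)-\Upsilon_0'(h)\big)\,dh,
\qquad \Upsilon_0(h)=\cosh(\bg\sqrt\rho\,h).
\]
This Gaussian variable has positive variance. By the uniqueness in Theorem~\ref{thm:1}, the version without the reflection is not optimal.
\end{Remark}

The proof also shows how the value of the signal accumulates. By \eqref{eq:q} below, the gain in certainty equivalent over an investor with $\tau(t)=t$ is
\[
\frac{\gamma^2\sigma^2}{2\Lambda}\int_0^T\!\!\int_t^{\tau(t)}\frac{du\,dt}{\big(c(\sqrt\rho\,(u-t))+\tanh(\sqrt\rho\,(T-u))\,s(\sqrt\rho\,(u-t))\big)^2}.
\]
The integrand does not involve $\tau$. Thus knowing the increment $dW'_u$ at time $t$ contributes a fixed amount, whatever the rest of the horizon looks like.

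\section{Proof}\label{sec:4}

Section~\ref{sec:normal} normalizes the parameters. Section~\ref{sec:fields} computes how the feedback rule changes with the horizon, and Section~\ref{sec:square} integrates the result to complete the square. Section~\ref{sec:candidate} constructs the candidate strategy and finds its expected utility. Section~\ref{sec:verify} shows that every other strategy does worse.

Besides It\^o's formula and the Cameron--Martin--Girsanov theorem, we use two textbook facts, both for the filtration $(\cF'_u)$.
\begin{itemize}
\item \emph{Stochastic Fubini theorem} \cite[Theorem~IV.65]{P}. Let $H(t,u)$ be measurable for the product of the Borel $\sigma$-field in $t$ and the predictable $\sigma$-field in $(u,\omega)$, with $\E\int_0^T\!\int_0^TH^2\,du\,dt<\infty$. Then $\int_0^T\!\int_0^TH\,dW'_u\,dt=\int_0^T\!\int_0^TH\,dt\,dW'_u$ almost surely.
\item \emph{Novikov's criterion on subintervals} \cite[Corollary~3.5.14]{KS}. Let $\theta$ be progressively measurable, with $\E\exp(\frac12\int_A\theta_u^2\,du)<\infty$ for each interval $A$ of some finite partition of $[0,T]$. Then $\exp(\int_0^T\theta\,dW'-\frac12\int_0^T\theta^2\,du)$ has mean one.
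\end{itemize}
Integrals of absolutely continuous functions against $W$ or $W'$ are defined path by path through integration by parts. For deterministic integrands they agree with It\^o integrals.

\subsection{Simplification of the setting}\label{sec:normal}

\begin{Lemma}
It suffices to prove Theorem~\ref{thm:1} for $S_0=\mu=0$ and $\alpha=\sigma=\Lambda=1$.
\end{Lemma}

\begin{proof}
Use the clock $t^\circ:=\sqrt\rho\,t$, put $\tau^\circ(t^\circ):=\sqrt\rho\,\tau(t)$, and set
\begin{gather*}
W^\circ_{t^\circ}:=\rho^{1/4}\Big(W_t+\frac{\bg\mu}{\sigma}t\Big),\qquad
W'^{\circ}_{t^\circ}:=\rho^{1/4}\Big(W'_t+\frac{\gamma\mu}{\sigma}t\Big),\\
S^\circ_{t^\circ}:=\frac{\rho^{1/4}}{\sigma}(S_t-S_0),\qquad
\Phi^\circ_{t^\circ}:=\frac{\alpha\sigma}{\rho^{1/4}}\Big(\Phi_t-\frac{\mu}{\alpha\sigma^2}\Big),\qquad
\phi^\circ_{t^\circ}:=\frac{\alpha\sigma}{\rho^{3/4}}\,\phi_t.
\end{gather*}
Under $d\P^\circ:=\exp\big(-\frac{\mu}{\sigma^2}(S_T-S_0)+\frac{\mu^2T}{2\sigma^2}\big)d\P$, the processes $W^\circ$ and $W'^\circ$ are independent Brownian motions, and $S^\circ=\gamma W'^\circ+\bg W^\circ$. This is a normalized model with the same information, so $\phi\mapsto\phi^\circ$ is a bijection of admissible rates. Its terminal wealth is $V^\circ=\alpha V_T^{\phi,\Phi_0}-\frac{\mu}{\sigma^2}(S_T-S_0)$, whence
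\[
\E\big[\exp\big(-\alpha V_T^{\phi,\Phi_0}\big)\big]=e^{-\mu^2T/(2\sigma^2)}\,\E_{\P^\circ}\big[\exp(-V^\circ)\big].
\]
We also have $\Upsilon^\circ_{t^\circ}(\sqrt\rho\,h)=\Upsilon_t(h)$ and $\bar S^\circ_{t^\circ}-S^\circ_{t^\circ}=\rho^{1/4}(\bar S_t-S_t)/\sigma$. Since $\alpha\sigma^2=\rho\Lambda$, substitution turns \eqref{eq:feedback} and \eqref{eq:value} for the normalized model into the general formulas.
\end{proof}

From now on the parameters are normalized. The wealth \eqref{eq:wealth} becomes
\begin{equation}\label{eq:V}
V(\phi):=\gamma\int_0^T\Phi_t\,dW'_t+\bg\int_0^T\Phi_t\,dW_t-\frac12\int_0^T\phi_t^2\,dt,
\end{equation}
which is defined path by path for every $\phi\in L^2[0,T]$.

\subsection{Varying the time and the horizon}\label{sec:fields}

Let $p(u):=\tanh(T-u)$, so that $p'=p^2-1$ and $p(T)=0$. For $0\le t\le u\le T$ put
\begin{align*}
g(t,u)&:=c(u-t)+p(u)s(u-t)\ \ge1,\\
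f(t,u)&:=-\partial_tg(t,u)=\bg^2s(u-t)+p(u)c(u-t).
\end{align*}
When arguments are omitted, $c$ and $s$ are evaluated at $u-t$, $p$ at $u$, and functions of two variables at $(t,u)$. For $r\in[t,u]$ we have
\begin{equation}\label{eq:addition}
g(r,u)=g(t,u)\,c(r-t)-f(t,u)\,s(r-t),
\end{equation}
because both sides solve $y''=\bg^2y$ in $r$ with the same value and slope at $r=t$. Taking $r=u$ gives $cg-sf=1$. From $p'=p^2-1$ we get $\partial_ug=pg-\gamma^2s$ and $\partial_uf=pf-\gamma^2c$. The quotient rule now yields
\begin{equation}\label{eq:quotients}
\partial_u\Big(\frac fg\Big)=-\frac{\gamma^2}{g^2},\qquad
\partial_t\Big(\frac sg\Big)=-\frac1{g^2}.
\end{equation}
By \eqref{eq:inverse} and the second of these formulas,
\begin{equation}\label{eq:q}
\int_0^T\!\!\int_t^{\tau(t)}\frac{du\,dt}{g^2}
=\int_0^T\!\!\int_{\tau^{-1}(u)}^u\frac{dt\,du}{g^2}
=\int_0^T\frac{s(u-\tau^{-1}(u))}{g(\tau^{-1}(u),u)}\,du.
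\end{equation}
As $s/g=1/(c/s+p)$, the constant in \eqref{eq:value} is
\begin{equation}\label{eq:kappa}
\kappa=\frac12p(0)\Phi_0^2-\frac{\gamma^2}2\int_0^T\!\!\int_t^{\tau(t)}\frac{du\,dt}{g^2}.
\end{equation}

With $\phi\in L^2[0,T]$ we associate the two random fields
\begin{align}
X(t,u)&:=\frac1{g(t,u)}\Big(\Phi_t+\gamma\int_t^us(r-t)\,dW'_r\Big),\label{eq:X}\\
Y(t,u)&:=\phi_t+\frac{f(t,u)}{g(t,u)}\,\Phi_t-\gamma\int_t^u\frac{g(r,u)}{g(t,u)}\,dW'_r.\label{eq:Y}
\end{align}
To see what $Y$ means, take $u=\tau(t)$. Then $\Upsilon_t(u-r)=g(r,u)$ and $\Upsilon'_t(u-r)=f(r,u)$. The weights in \eqref{eq:Sbar} are nonnegative and have total mass one, so integration by parts gives
\[
\bar S_t-S_t=\frac{\gamma}{g(t,u)}\Big(\int_t^u(W'_r-W'_t)f(r,u)\,dr+W'_u-W'_t\Big)=\gamma\int_t^u\frac{g(r,u)}{g(t,u)}\,dW'_r.
\]
Hence \emph{the feedback rule \eqref{eq:feedback} says exactly that $Y(t,\tau(t))=0$.}

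\begin{Lemma}\label{lem:fields}
Let $\phi$ be deterministic and continuous. Then $X$ is continuously differentiable in $t$, $Y$ is an It\^o process in $u$, and
\[
\partial_tX=\frac Yg,\qquad d_uY=-\frac\gamma g\,\big(dW'_u+\gamma X\,du\big).
\]
\end{Lemma}

\begin{proof}
Let $I:=gX$ and $J:=\phi_t-\gamma\int_t^uc(r-t)\,dW'_r$. By \eqref{eq:addition},
\[
Y=J+\frac fg\,I.
\]
Integration by parts gives $I=\Phi_t+\gamma\int_t^uc(r-t)(W'_u-W'_r)\,dr$, and so
\[
\partial_tI=\phi_t-\gamma(W'_u-W'_t)-\gamma\int_t^uc'(r-t)(W'_u-W'_r)\,dr=J.
\]
Therefore $\partial_tX=J/g+fI/g^2=Y/g$. For fixed $t$ we have $d_uI=\gamma s\,dW'_u$ and $d_uJ=-\gamma c\,dW'_u$. The product rule and \eqref{eq:quotients} give
\[
d_uY=-\gamma\,\frac{cg-sf}{g}\,dW'_u-\frac{\gamma^2}{g^2}\,I\,du=-\frac\gamma g\,\big(dW'_u+\gamma X\,du\big).\qedhere
\]
\end{proof}

Since $X(u,u)=\Phi_u$, the first formula also explains $X$. The quantity $X(t,u)$ is the position that the investor would reach at time $u$ if, from time $t$ on, she followed the feedback rule with the horizon frozen at $u$.

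\subsection{Completing the square}\label{sec:square}

Let $\Psi^\phi_u:=X(\tau^{-1}(u),u)$ be this planned position at the moment when the horizon passes $u$. Put $\beta(u):=1/g(\tau^{-1}(u),u)\in(0,1]$. By \eqref{eq:inverse},
\begin{equation}\label{eq:Psi}
\Psi^\phi_u=\Psi^0_u+\beta(u)\int_0^T\phi_t\,\mathbf 1_{\{\tau(t)\le u\}}\,dt,
\end{equation}
where $\Psi^0$ corresponds to $\phi=0$ and is right-continuous and $(\cF'_u)$-adapted.

We need a version of $\int_0^T\Psi^\phi\,dW'$ that is defined for all $\phi$ simultaneously. Fix a continuous version of $\int_0^\cdot\beta\,dW'$ and set
\begin{equation}\label{eq:N}
N(\phi):=\int_0^T\Psi^0_u\,dW'_u+\int_0^T\phi_t\int_{\tau(t)}^T\beta(u)\,dW'_u\,dt,\qquad\phi\in L^2[0,T].
\end{equation}
Suppose that $\phi$ is a right-continuous, $(\cF'_{\tau(t)})$-adapted process with $\E\int_0^T\phi_t^2\,dt<\infty$. Then $\Psi^\phi$ is right-continuous and, by \eqref{eq:Psi}, $(\cF'_u)$-adapted. The stochastic Fubini theorem for $H(t,u)=\phi_t\mathbf 1_{\{\tau(t)<u\}}\beta(u)$ shows that $N(\phi)$ is then the It\^o integral:
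\begin{equation}\label{eq:Ito}
N(\phi)=\int_0^T\Psi^\phi_u\,dW'_u\qquad\text{almost surely.}
\end{equation}

\begin{Lemma}\label{lem:square}
Almost surely, for all $\phi\in L^2[0,T]$ simultaneously,
\begin{equation}\label{eq:square}
\begin{split}
V(\phi)={}&-\kappa-\frac12\int_0^TY(t,\tau(t))^2\,dt\\
&+\bg\int_0^T\Phi_t\,dW_t+\frac{\bg^2}2\int_0^T\Phi_t^2\,dt
+\gamma N(\phi)+\frac{\gamma^2}2\int_0^T(\Psi^\phi_u)^2\,du.
\end{split}
\end{equation}
\end{Lemma}

\begin{proof}
For fixed $\omega$, both sides are continuous in $\phi\in L^2[0,T]$, by \eqref{eq:V}, \eqref{eq:Y}, \eqref{eq:Psi} and \eqref{eq:N}. Polynomials with rational coefficients form a countable dense set. It therefore suffices to prove that \eqref{eq:square} holds almost surely for one fixed deterministic continuous $\phi$.

For fixed $t$, Lemma~\ref{lem:fields} and It\^o's formula give
\[
\frac12\,d_u(Y^2)=-\gamma\,\partial_tX\,dW'_u-\frac{\gamma^2}2\,\partial_t(X^2)\,du+\frac{\gamma^2}{2g^2}\,du.
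\]
Integrate over $u\in[t,\tau(t)]$ and then over $t\in[0,T]$. The field $\partial_tX=Y/g$ is jointly continuous, $\cF'_u$-measurable at $(t,u)$, and bounded in $L^2(\P)$. We may thus exchange the order of integration in the first two terms on the right. By \eqref{eq:inverse}, $t$ then runs from $\tau^{-1}(u)$ to $u$, and at these endpoints $X$ equals $\Psi^\phi_u$ and $\Phi_u$. Hence
\begin{multline*}
\frac12\int_0^T\big(Y(t,\tau(t))^2-Y(t,t)^2\big)\,dt
=\gamma\int_0^T(\Psi^\phi_u-\Phi_u)\,dW'_u\\
+\frac{\gamma^2}2\int_0^T\big((\Psi^\phi_u)^2-\Phi_u^2\big)\,du
+\frac{\gamma^2}2\int_0^T\!\!\int_t^{\tau(t)}\frac{du\,dt}{g^2}.
\end{multline*}
On the diagonal, $Y(t,t)^2=(\phi_t+p(t)\Phi_t)^2=\phi_t^2+\Phi_t^2+\frac{d}{dt}\big(p(t)\Phi_t^2\big)$, so
\[
\int_0^TY(t,t)^2\,dt=\int_0^T(\phi_t^2+\Phi_t^2)\,dt-p(0)\Phi_0^2.
\]
Combining the last two displays with \eqref{eq:V}, \eqref{eq:kappa} and \eqref{eq:Ito} gives \eqref{eq:square}.
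\end{proof}

The exceptional set does not depend on $\phi$. We may therefore insert any random trading rate into \eqref{eq:square}, including one that anticipates $W'$.

\subsection{Construction of the candidate and its value}\label{sec:candidate}

Let $W^*:=\sup_{u\le T}|W'_u|$. The rule \eqref{eq:feedback} is a linear differential equation for $\hat\Phi$ with a bounded, deterministic, c\`adl\`ag coefficient. Its forcing term $\bar S-S$ is c\`adl\`ag, $(\cF'_{\tau(t)})$-adapted and bounded by $2W^*$. So the equation has a unique solution, and $\hat\phi$ is c\`adl\`ag and $(\cF'_{\tau(t)})$-adapted. In particular $\hat\phi\in\cA$. Write $\hat\Psi:=\Psi^{\hat\phi}$. Gronwall's inequality and \eqref{eq:X} give a constant $K$ with
\begin{equation}\label{eq:bound}
|\hat\phi|+|\hat\Phi|+|\hat\Psi|\le K(1+W^*)\quad\text{on }[0,T].
\end{equation}

For $\phi=\hat\phi$ the term $Y(t,\tau(t))$ in \eqref{eq:square} vanishes, and \eqref{eq:Ito} applies. Thus
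\begin{equation}\label{eq:density}
e^{-V(\hat\phi)}=e^{\kappa}ZZ',
\end{equation}
where
\begin{align*}
Z&:=\exp\Big(-\bg\int_0^T\hat\Phi_t\,dW_t-\frac{\bg^2}2\int_0^T\hat\Phi_t^2\,dt\Big),\\
Z'&:=\exp\Big(-\gamma\int_0^T\hat\Psi_u\,dW'_u-\frac{\gamma^2}2\int_0^T\hat\Psi_u^2\,du\Big).
\end{align*}

\begin{Lemma}\label{lem:Q}
The measure $d\QQ:=ZZ'\,d\P$ is a probability measure equivalent to $\P$. Under $\QQ$, the process $B:=W+\bg\int_0^\cdot\hat\Phi_t\,dt$ is a Brownian motion independent of $\cF'_T$, and $B':=W'+\gamma\int_0^\cdot\hat\Psi_u\,du$ is an $(\cF'_u)$-Brownian motion.
\end{Lemma}

\begin{proof}
By the reflection principle, $\E\exp(\varepsilon(W^*)^2)<\infty$ for small $\varepsilon>0$. In view of \eqref{eq:bound}, Novikov's condition holds for $-\gamma\hat\Psi$ on all sufficiently short intervals. Hence $\E[Z']=1$.

Conditionally on $\cF'_T$, the path $\hat\Phi$ is fixed and $W$ is a Brownian motion. The Cameron--Martin formula gives $\E[ZF(B)\,|\,\cF'_T]=\E[F(W)]$ for every bounded measurable path functional $F$. Since $Z'$ is $\cF'_T$-measurable,
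\[
\E[ZZ'F(B)\mathbf 1_A]=\E[F(W)]\;\E[Z'\mathbf 1_A],\qquad A\in\cF'_T.
\]
So $\QQ$ is a probability measure with a positive density, $B$ has the stated properties, and $d\QQ=Z'\,d\P$ on $\cF'_T$. The claim about $B'$ now follows from Girsanov's theorem.
\end{proof}

By \eqref{eq:density} and Lemma~\ref{lem:Q}, the expected utility of $\hat\phi$ is $-e^\kappa$.

\subsection{Optimality and uniqueness}\label{sec:verify}

Fix $\omega$ outside the exceptional set of Lemma~\ref{lem:square}, and let $\delta\in L^2[0,T]$. Insert $\hat\phi+\varepsilon\delta$ into \eqref{eq:square} and take the coefficient of $\varepsilon$. The term $Y(t,\tau(t))^2$ contributes nothing, because $Y(t,\tau(t))$ is affine in $\varepsilon$ and vanishes at $\varepsilon=0$. By \eqref{eq:Psi} and \eqref{eq:N}, the remaining terms contribute $\int_0^T\delta_tR_t\,dt$, where
\[
R_t:=\bg\,(B_T-B_t)+\gamma\int_{\tau(t)}^T\beta(u)\,dB'_u.
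\]
The coefficient of $\varepsilon^2$ in $V(\hat\phi+\varepsilon\delta)$ can be read off from \eqref{eq:V}. Taking $\varepsilon=1$, we obtain
\begin{equation}\label{eq:loss}
V(\hat\phi)-V(\hat\phi+\delta)=\int_0^T\Big(\frac12\delta_t^2-\delta_tR_t\Big)dt.
\end{equation}

The path of $\hat\Phi$ up to time $t$ is $\cF'_{\tau(t)}$-measurable, so $\cG_t\subseteq\sigma(B_r,\,r\le t)\vee\cF'_{\tau(t)}$. Lemma~\ref{lem:Q} and $0<\beta\le1$ therefore give
\begin{equation}\label{eq:R}
\E_\QQ[R_t\,|\,\cG_t]=0,\qquad\E_\QQ[R_t^2]\le T.
\end{equation}

Now let $\phi\in\cA$, put $\delta:=\phi-\hat\phi$, and denote the loss \eqref{eq:loss} by $\xi$. We claim that
\[
\E_\QQ[\xi]=\frac12\,\E_\QQ\int_0^T\delta_t^2\,dt\ \in[0,\infty].
\]
If the right-hand side is finite, this follows from \eqref{eq:R} and Fubini's theorem, since $\delta_t$ is $\cG_t$-measurable. If it is infinite, it follows from \eqref{eq:R} and the bound $\xi\ge\int_0^T(\frac14\delta_t^2-R_t^2)\,dt$. Finally, \eqref{eq:density} and Jensen's inequality yield
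\[
\E\big[e^{-V(\phi)}\big]=e^\kappa\,\E_\QQ\big[e^{\xi}\big]\ \ge\ e^\kappa\exp\Big(\frac12\,\E_\QQ\int_0^T(\phi_t-\hat\phi_t)^2\,dt\Big).
\]
So no admissible strategy has expected utility above $-e^\kappa$. As $\QQ$ is equivalent to $\P$, this value is attained only if $\phi=\hat\phi$ holds $dt\otimes\P$-almost everywhere. This proves Theorem~\ref{thm:1}.\qed

\end{document}
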